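\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathscr E}
\newcommand{\Y}{\mathscr Y}
\newcommand{\e}{\mathbf e}

\title{\sc Cost share equilibria without integrable utilities or predetermined cost shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study economies with finitely many agents, an abstract set of public projects, and a vector lattice of private commodities with a lattice of continuous prices. Bhowmik (2025) characterized cost share equilibria by veto mechanisms when the shares are given and every project can match every feasible allocation in utility. We remove the latter assumption and let the shares of each project range over any closed convex set. For allocations satisfying compensability and irreducibility conditions, both implied by the earlier hypotheses, we characterize equilibrium by the Aubin core, Aubin non-domination, the cores of replicas, and the veto of the grand coalition in perturbed economies. Prices may take the value $+\infty$. They can be chosen continuous if the total endowment is interior, and also under the earlier hypotheses. When shares are unrestricted, the equilibria among these allocations are exactly those that stay in the Foley core of every replica. The proofs rest on a duality formula, which also bounds the competitive gap of every core allocation of the $r$-fold replica by $1/r$, in any dimension.
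\end{abstract}

\section{Introduction}

This paper asks which allocations of an economy with public projects can be sustained by prices and cost shares, and answers in terms of what coalitions can veto. There are finitely many agents and possibly infinitely many private commodities. As in Mas-Colell (1980), the set of projects carries no structure.

With one private good, Mas-Colell (1980) identified equilibria with nonnegative payments with the core of Foley (1970), in which a blocking coalition pays for the whole project. Diamantaras and Gilles (1996) allowed several private goods, with prices depending on the project, and showed that this identity fails in finite economies. Later equivalence theorems fix a contribution measure, which tells each coalition what fraction of the cost it owes. Gilles and Diamantaras (1998) and Basile et al.\ (2016) follow this route in large economies. Graziano and Romaniello (2012) and Graziano et al.\ (2023) follow it with finitely many agents and goods. They use the coalitions of Aubin (1979) and the veto of the grand coalition, an approach developed for exchange economies by Herv\'es-Beloso et al.\ (2005) and Herv\'es-Beloso and Moreno-Garc\'ia (2008).

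The closest result to ours is Theorem 4.7 of Bhowmik (2025). In a Banach lattice, it identifies cost share equilibria with Aubin core allocations, Aubin non-dominated allocations, Edgeworth equilibria, and allocations undominated in a family of perturbed economies. The cost shares are given in advance, and preferences are proper when the positive cone has no interior. Moreover, utilities are \emph{integrable}: whatever the agents attain with one project, they can attain with any other. Thus no project is Pareto inferior to another. For instance, with one private good and utilities $v(z)\xi$, where $v>0$, integrability forces total welfare to be the same for all projects $z$.

Our first contribution, Theorem \ref{main}, is a five-way equivalence that needs neither integrability nor properness, and in which the shares of each project range over an arbitrary closed convex set. We assume that the allocation is compensable and irreducible. Both conditions follow from the hypotheses of Bhowmik (2025). Irreducibility also follows from compensability together with survival or with a mutual desirability condition. Prices are additive but may be infinite. They are continuous if the total endowment is interior. They can be chosen lower semicontinuous if no share of the cost exceeds its payer's endowment, or if utilities are integrable, and in either case continuous if preferences are also proper. In particular, the earlier theorem is recovered. Examples show that these qualifications cannot simply be dropped.

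Our second contribution dispenses with the contribution measure. Under the same two conditions, an allocation is an equilibrium for \emph{some} cost distribution if and only if it stays in the Foley core of every replica (Corollary \ref{foley}). This is a counterpart of Mas-Colell's theorem for any number of private goods. We also characterize the allocations supported by some shares that do not depend on the project (Theorem \ref{linear}).\footnote{Gilles and Diamantaras (1998) report a failure of equivalence for the Foley core in large economies. We have not compared that example with our hypotheses. Corollary \ref{foley} becomes false if irreducibility is dropped or if shares may not vary with the project; see Examples \ref{exirr} and \ref{exlin}. For Edgeworth equilibria with Samuelsonian public goods, see Florenzano and del Mercato (2006).}

Both contributions come from a formula valid for every feasible allocation: its competitive gap equals the largest fraction of the total endowment that an Aubin coalition can save (Theorem \ref{dual}). No continuum economy is needed. Rounding the participation rates bounds the gap by $1/r$ on the core of the $r$-fold replica, and by the sharp constant $1/(r+1)$ under equal treatment (Theorem \ref{size}).

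Several tools are borrowed. The separation argument descends from Debreu and Scarf (1963), and the gap is modelled on Anderson (1978). Aliprantis et al.\ (1987) decentralized Edgeworth equilibria of exchange economies by extended-valued prices. Discarding the singular part of a price is an idea of Bewley (1972). Taking a supremum of continuous functionals follows Mas-Colell and Richard (1991) and Podczeck (1996); see also Deghdak and Florenzano (1999). Irreducibility is adapted from McKenzie (1959).

Section 2 sets out the model. Section 3 studies the competitive gap and the size of blocking coalitions. Section 4 derives the equivalences. Section 5 holds two auxiliary proofs and the examples.

\section{Description of Model}

The commodity space $\B$ is a vector lattice with a Hausdorff locally convex topology whose dual $\B^*$ is a Riesz subspace of the order dual. Thus, for $q,q'\in\B^*$, the functional $q\vee q'$ is in $\B^*$ and
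\begin{equation}\label{rk}
(q\vee q')(\xi)=\sup\{q(\xi')+q'(\xi-\xi'):0\le \xi'\le \xi\}\qquad(\xi\in\B_+).
\end{equation}
This covers all Banach lattices, as well as $\ell_\infty$ with the Mackey topology and the measures on a compact space with the weak$^*$ topology.

The agents form the set $N=\{1,\dots,n\}$. Agent $i$ owns $e_i\in\B_+$, and $\e=\sum_i e_i\ne0$. We write $L=\{b\in\B:|b|\le k\e\text{ for some }k\}$ for the ideal generated by $\e$. Projects form a set $\Y$, with cost function $c:\Y\to\B_+$. Agent $i$ has utility $u_i:\B_+\times\Y\to\mathbb R$.

\begin{definition}\label{econ}
These data form an {\bf economy} $\E$ if, for all $i$ and $z$:
\begin{enumerate}
\item[(a)] $u_i(\cdot,z)$ is continuous, quasi-concave and nondecreasing, and $u_i(\xi+t\e,z)>u_i(\xi,z)$ for all $\xi\in\B_+$ and $t>0$;
\item[(b)] $\e-c(z)\ge\delta_z\e$ for some $\delta_z>0$.
\end{enumerate}
An allocation $(x,y)\in\B_+^n\times\Y$ is {\bf feasible} if $\sum_i x_i+c(y)=\e$.
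\end{definition}

Let $\Delta$ be the unit simplex of $\mathbb R^n$. A {\bf sharing rule} $R$ assigns to each project $z$ a nonempty closed convex set $R(z)\subseteq\Delta$. The rule is {\bf fixed} if each $R(z)$ is a singleton, and {\bf free} if $R(z)=\Delta$ for all $z$. Put
\[
\sigma(\alpha,z)=\max_{\rho\in R(z)}\alpha\cdot\rho\qquad(\alpha\in\mathbb R^n_+).
\]
This function of $\alpha$ is convex, nondecreasing and positively homogeneous. For a fixed rule it is the usual contribution measure. For the free rule it is $\max_i\alpha_i$.

A {\bf price} is an additive, positively homogeneous map $\pi:\B_+\to[0,\infty]$ with $0<\pi(\e)<\infty$. A price is monotone, and it induces a positive linear functional on $L$. We call it {\bf continuous} if it is the restriction of an element of $\B^*$. If $\e$ is interior to $\B_+$, then $L=\B$ and every price is continuous. The {\bf net income} of agent $i$ is
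\[
w_i(\pi,\rho,z)=\pi(e_i)-\rho_i\pi(c(z)),
\]
and net incomes add up to $\pi(\e-c(z))>0$.

\begin{definition}
A feasible allocation $(x,y)$ is an {\bf $R$-cost share equilibrium} if there are prices $\pi_z$ and shares $\rho^z\in R(z)$, for $z\in\Y$, such that each $(x_i,y)$ belongs to, and maximizes $u_i$ on, the set
\[
\{(\xi,z)\in\B_+\times\Y:\pi_z(\xi)\le w_i(\pi_z,\rho^z,z)\}.
\]
\end{definition}

From now on $(x,y)$ is a feasible allocation, and
\[
P_i^z=\{\xi\in\B_+:u_i(\xi,z)>u_i(x_i,y)\}.
\]
These sets are convex and relatively open in $\B_+$.

\begin{definition}
A vector $\alpha\in[0,1]^n$ {\bf saves} $t\in\mathbb R$ at $z$ if there are bundles $\xi_i\in P_i^z$, for $i\in\operatorname{supp}\alpha$, such that
\begin{equation}\label{save}
\sum_i\alpha_i\xi_i+\sigma(\alpha,z)c(z)+t\e\le\sum_i\alpha_ie_i .
\end{equation}
Terms with $\alpha_i=0$ are read as zero. The vector {\bf blocks} if it is nonzero and saves $0$ at some project. The allocation is in the {\bf Aubin core} if no $\alpha$ blocks. It is {\bf Aubin non-dominated} if no $\alpha$ with support $N$ blocks.
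\end{definition}

Since a surplus can be handed to any member, requiring equality in the definition of blocking would change nothing.

The {\bf replica} $\E_r$ has $r$ copies $(i,1),\dots,(i,r)$ of each agent $i$, total endowment $r\e$, and cost function $rc$. A nonempty coalition blocks in $\E_r$ if, for some $z$, its endowment covers its charge for $z$ together with bundles that make all its members better off. We use two sharing rules in $\E_r$.
\begin{itemize}
\item The {\bf symmetric} rule gives each copy of $i$ the share $\rho_i/r$, where $\rho\in R(z)$. A coalition with $l_i$ copies of $i$ is charged $\sigma(l,z)c(z)$. The unblocked feasible allocations form the {\bf $R$-core}.
\item Under the free rule on all $nr$ agents, every coalition is charged $rc(z)$. This gives the {\bf Foley core}.
\end{itemize}
We call $(x,y)$ an {\bf $R$-Edgeworth equilibrium} if its $r$-fold repetition is in the $R$-core of $\E_r$ for every $r$.

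A {\bf $z$-compensation} is a profile $h\in L_+^n$ with $u_i(h_i,z)\ge u_i(x_i,y)$ for all $i$. Then $h_i+t\e\in P_i^z$ for all $t>0$. The compensation is {\bf feasible} if $\sum_ih_i+c(z)=\e$. Integrability, in the form used by Bhowmik (2025, Remark 2.6), says that every feasible allocation has a feasible $z$-compensation for every $z$. We use the following conditions instead, and only where they are stated.

\medskip\noindent
{\bf Compensability.} For every $z$ there is a $z$-compensation. Equivalently, for all $i$ and $z$, we have $k\e\in P_i^z$ for large $k$.

\medskip\noindent
{\bf Irreducibility.} For all $z$, $\rho\in R(z)$, $i\in N$ and $\xi\in P_i^z$, there are $a,b\ge0$, $t>0$ and $\zeta_j\in P_j^z$, for $j\in N$, such that
\begin{equation}\label{irr}
\sum_j\zeta_j+c(z)+t\e\le\e+a\xi+b\,(e_i-\rho_ic(z)).
\end{equation}
That is, a large enough windfall of $\xi$ and of the net endowment of $i$ would let society improve with something to spare.

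\begin{proposition}\label{suff}
A compensable allocation satisfies irreducibility at a project $z$ in each of the following cases.
\begin{enumerate}
\item[\rm(a)] For all $i$ and $\rho\in R(z)$, the vector $e_i-\rho_ic(z)$ dominates a positive multiple of $\e$, or $\B$ is a Banach lattice and this vector is a quasi-interior point of $\B_+$.
\item[\rm(b)] For all $i,j$, every element of $P_i^z$ has a positive multiple in $P_j^z$.
\item[\rm(c)] There is a feasible $z$-compensation, each $u_i(\cdot,z)$ is strongly monotone, and no $P_i^z$ contains $0$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Case (b) involves neither the rule nor the endowments. It holds, for example, when all utilities are Cobb--Douglas in the private goods, or all are strictly positive linear functionals of them.

Two further notions concern only the regularity of prices. A project $z$ is {\bf affordable} if $\rho_ic(z)\le e_i$ for all $i$ and $\rho\in R(z)$. The allocation is {\bf proper at $z$} if for each $i$ there is an open convex set $V_i\subseteq\B$ such that
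\[
V_i\cap L_+\neq\emptyset\quad\text{and}\quad V_i\cap\B_+\subseteq P_i^z\subseteq\operatorname{cl}V_i .
\]

\section{The Competitive Gap}

Let $m_i(\pi,z)=\inf\{\pi(\xi):\xi\in P_i^z\}$, with $\inf\emptyset=\infty$. The {\bf competitive gap} at $z$ is
\[
g(z)=\inf\Big\{\sum_i\big[w_i(\pi,\rho,z)-m_i(\pi,z)\big]^+:\ \pi\text{ a price},\ \pi(\e)=1,\ \rho\in R(z)\Big\}.
\]
It measures, as a fraction of total wealth, by how much incomes exceed the cost of improving on $(x,y)$. Let $s(z)$ be the supremum of the numbers saved at $z$. The zero vector saves $0$, and \eqref{save} gives $t\e\le\e$. Hence $0\le s(z)\le1$. We omit the arguments of $w_i$ and $m_i$ when they are clear.

\subsection{Equivalence Theorem}

\begin{theorem}\label{dual}
For every feasible allocation and every project, $g(z)=s(z)$. The infimum defining $g(z)$ is attained, with a price that is infinite outside $L$.
\end{theorem}

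\begin{proof}
{\bf Step I: $s(z)\le g(z)$.} The bundles in \eqref{save} lie in $L$. Apply a price with $\pi(\e)=1$ to that inequality and use $\alpha\cdot\rho\le\sigma(\alpha,z)$. For every $\rho\in R(z)$ this gives
\[
t\le\sum_{i\in\operatorname{supp}\alpha}\alpha_i(w_i-m_i)\le\sum_i[w_i-m_i]^+ .
\]

\noindent{\bf Step II: the price.} Let $J=\{i:P_i^z\cap L\ne\emptyset\}$ and $I=\{\alpha\in[0,1]^n:\operatorname{supp}\alpha\subseteq J\}$. Define
\begin{align*}
K&=\Big\{\sum_{i\in J}\alpha_i(\xi_i-e_i)+\sigma(\alpha,z)c(z):\alpha\in I,\ \xi_i\in P_i^z\cap L\Big\}+L_+,\\
W&=\{b\in L:b\le-t\e\text{ for some }t>s(z)\}.
\end{align*}
The set $K$ contains $0$. It is convex because the sets $P_i^z$ and the function $\sigma(\cdot,z)$ are convex and $c(z)\in L_+$. The set $W$ is convex, and it is algebraically open in $L$ because $\e$ is an order unit of $L$. By the definition of $s(z)$, the two sets are disjoint.

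Hence some nonzero linear functional $p$ on $L$ satisfies $\sup p(W)\le\inf p(K)$. Since $W-L_+\subseteq W$, it is positive, and so $p(\e)>0$. Normalize $p(\e)=1$. Then $p\ge-s(z)$ on $K$. Put $\pi=p$ on $L_+$ and $\pi=\infty$ on $\B_+\setminus L$. This is a price because $L$ is an ideal. Moreover, $m_i(\pi,z)$ is finite exactly when $i\in J$.

\medskip\noindent{\bf Step III: the shares.} Take the infimum over the bundles $\xi_i$ in the inequality $p\ge-s(z)$. For every $\alpha\in I$ we obtain
\[
\min_{\rho\in R(z)}\sum_{i\in J}\alpha_i\big(w_i(\pi,\rho,z)-m_i\big)
=\sum_{i\in J}\alpha_i\big(\pi(e_i)-m_i\big)-\sigma(\alpha,z)\pi(c(z))\le s(z).
\]
The first sum is affine in $\alpha$ and in $\rho$, and the sets $I$ and $R(z)$ are compact and convex. By the minimax theorem, a single $\rho\in R(z)$ makes that sum at most $s(z)$ for all $\alpha\in I$. Its maximum over $I$ is $\sum_i[w_i-m_i]^+$. Together with Step I, this proves the theorem.
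\end{proof}

The next lemma, proved in the Appendix, replaces a price by a more regular one.

\begin{lemma}\label{reg}
Let $(x,y)$ be compensable, $\pi$ a price, and $z\in\Y$. There is an additive, positively homogeneous, lower semicontinuous map $\bar\pi:\B_+\to[0,\infty]$ such that $\bar\pi\le\pi$ on $L_+$ and $\bar\pi\ge m_i(\pi,z)$ on $P_i^z$ for every $i$. If $(x,y)$ is proper at $z$, then $\bar\pi$ can be taken in $\B^*_+$.
\end{lemma}

\begin{theorem}\label{dec}
A compensable, irreducible allocation is an $R$-cost share equilibrium if and only if $g(z)=0$ for every $z$. In that case the equilibrium prices can be chosen so that, whenever $z$ is affordable or has a feasible compensation, $\pi_z$ is lower semicontinuous, and is continuous if the allocation is also proper at $z$.
\end{theorem}

\begin{proof}
At an equilibrium $m_i\ge w_i$ for all $i$ and $z$, so all gaps vanish. Conversely, suppose that they vanish, and fix $z$. Theorem \ref{dual} gives a price $\pi$ and shares $\rho\in R(z)$ with
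\begin{equation}\label{quasi}
\pi(\xi)\ge w_i(\pi,\rho,z)\qquad\text{for all }i\in N,\ \xi\in P_i^z .
\end{equation}

\noindent{\bf Claim 1.} \emph{If $z$ is affordable or has a feasible compensation, then $\bar\pi$ from Lemma \ref{reg} is a price, and $(\bar\pi,\rho)$ satisfies \eqref{quasi}.}

Some agent $i$ has $w_i(\pi,\rho,z)>0$, and $k\e\in P_i^z$ for large $k$. Hence $\bar\pi(\e)>0$, and $\bar\pi$ is a price. It now suffices to show that $w_j(\bar\pi,\rho,z)\le w_j(\pi,\rho,z)$ for all $j$. If $z$ is affordable, this holds because $e_j-\rho_jc(z)\in L_+$.

Suppose instead that $h$ is a feasible compensation. Evaluating $\bar\pi$ at $h_j+t\e$ and letting $t\downarrow0$ gives $\bar\pi(h_j)\ge w_j(\pi,\rho,z)$. Summing, $\bar\pi(\e-c(z))\ge\pi(\e-c(z))$. The positive functional $\pi-\bar\pi$ on $L$ therefore vanishes at $\e-c(z)\ge\delta_z\e$. So it vanishes on $L$, and the net incomes agree.

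\medskip\noindent{\bf Claim 2.} \emph{For any price $\pi$ and any $\rho\in R(z)$ satisfying \eqref{quasi}, all the inequalities in \eqref{quasi} are strict.}

Suppose that $\pi(\xi)=w_i$ for some $\xi\in P_i^z$. We have $\lambda\xi\in P_i^z$ for some $\lambda\in(0,1)$, so $\lambda\pi(\xi)\ge\pi(\xi)$. Hence $\pi(\xi)=w_i=0$. Apply $\pi$ to \eqref{irr}, after moving $b\rho_ic(z)$ to the left. This gives
\[
\sum_j\pi(\zeta_j)+t\pi(\e)\le\pi(\e-c(z))=\sum_jw_j,
\]
which contradicts \eqref{quasi}.

\medskip
Let $\pi_z=\bar\pi$ where Claim 1 applies and $\pi_z=\pi$ elsewhere, and let $\rho^z=\rho$. By Claim 2, no preferred pair lies in a budget set. Finally, $x_i+t\e\in P_i^y$ for $t>0$, so $\pi_y(x_i)\ge w_i(\pi_y,\rho^y,y)$. By feasibility both sides have the same sum over $i$. Thus equality holds for each $i$, and $(x_i,y)$ is in the budget set.
\end{proof}

\subsection{The Size of Blocking Coalitions}

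We now determine how large a replica must be to detect a given gap. Neither compensability nor irreducibility is needed here.

\begin{theorem}\label{size}
Let $r\ge1$.
\begin{enumerate}
\item[\rm(a)] If $g(z)>1/(r+1)$ for some $z$, then the $r$-fold repetition of $(x,y)$ is blocked under the symmetric rule by a coalition that contains all $r$ copies of some agent. No smaller constant works for all economies.
\item[\rm(b)] Every allocation in the $R$-core or the Foley core of $\E_r$, with or without equal treatment, has gap at most $1/r$ at every project. Here the gap is computed in $\E_r$, under the symmetric or the free rule respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{dual}, \eqref{save} holds with some $t>1/(r+1)$. Then $\alpha\neq0$. Rescaling, which does not decrease $t$, we may assume that $\max_i\alpha_i=1$. Put $l_i=\lceil(r+1)\alpha_i\rceil-1$ on the support of $\alpha$, and $l_i=0$ elsewhere. Then $l_i\ge0$, $\max_il_i=r$, and $0\le(r+1)\alpha_i-l_i\le1$. Therefore
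\[
\sum_il_i\xi_i+\sigma(l,z)c(z)\le(r+1)\Big(\sum_i\alpha_ie_i-t\e\Big)
\le\sum_il_ie_i+\big(1-(r+1)t\big)\e\le\sum_il_ie_i .
\]
So a coalition with $l_i$ copies of each $i$ blocks. Sharpness is shown in Example \ref{exsharp}.

(b) Let $((x_{ij}),y)$ be feasible in $\E_r$, with gap greater than $1/r$ at $z$. Number the copies so that $u_i(x_{i1},y)\le\dots\le u_i(x_{ir},y)$. Theorem \ref{dual}, applied to $\E_r$, gives $t>1/r$, weights $\alpha_{ij}\in[0,1]$, and bundles $\xi_{ij}$ preferred at $z$ by the agents of positive weight, such that
\begin{equation}\label{rep}
\sum_{i,j}\alpha_{ij}\xi_{ij}+\kappa\,c(z)+tr\e\le\sum_ia_ie_i,\qquad a_i=\sum_j\alpha_{ij}.
\end{equation}
Under the symmetric rule, $\kappa=\sigma(a,z)$. Under the free rule we rescale so that $\max\alpha_{ij}=1$, and then $\kappa=r$. Let $l_i=\lfloor a_i\rfloor$. Since $tr>1$, \eqref{rep} shows that $l\ne0$.

Divide $[0,a_i)$ into consecutive half-open intervals $A_{i1},\dots,A_{ir}$ of lengths $\alpha_{i1},\dots,\alpha_{ir}$. For $1\le k\le l_i$, define the convex combination
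\[
\zeta_{ik}=\sum_j\operatorname{length}\big(A_{ij}\cap[k-1,k)\big)\,\xi_{ij}.
\]
Because $A_{ij}\subseteq[0,j)$, only indices $j\ge k$ have positive weight. For these indices,
\[
u_i(\xi_{ij},z)>u_i(x_{ij},y)\ge u_i(x_{ik},y).
\]
Quasi-concavity then gives $u_i(\zeta_{ik},z)>u_i(x_{ik},y)$. Also $\sum_k\zeta_{ik}\le\sum_j\alpha_{ij}\xi_{ij}$.

The coalition $\{(i,k):k\le l_i\}$ is charged at most $\kappa c(z)$, and it owns at least $\sum_ia_ie_i-\e$. By \eqref{rep} and $tr>1$, it blocks with the bundles $\zeta_{ik}$.
\end{proof}

\section{Equivalence in Finite Economies}

\subsection{Fuzzy Coalitions}

\begin{theorem}\label{fuzzy}
Among compensable, irreducible allocations, the $R$-cost share equilibria, the Aubin core allocations, the Aubin non-dominated allocations and the $R$-Edgeworth equilibria are the same.
\end{theorem}

\begin{proof}
Let $(x,y)$ be an equilibrium. If $\alpha\ne0$ and $\xi_i\in P_i^z$ on its support, then
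\[
\sum_i\alpha_i\pi_z(\xi_i)>\sum_i\alpha_iw_i\ge\sum_i\alpha_i\pi_z(e_i)-\sigma(\alpha,z)\pi_z(c(z)).
\]
So $\alpha$ does not block, and $(x,y)$ is in the Aubin core.

An Aubin core allocation is clearly Aubin non-dominated. It is also an $R$-Edgeworth equilibrium. Indeed, if a coalition with $l_i$ copies of $i$ blocks the repetition in $\E_r$, then $\alpha=l/r$ blocks in $\E$ with the average bundle of each type.

By Theorem \ref{dec}, it remains to show that each of the last two properties forces all gaps to vanish. For an $R$-Edgeworth equilibrium this follows from Theorem \ref{size}(a).

For the other property, suppose that $g(z)>0$. Then some $\alpha$ saves $t\in(0,1]$ at $z$. Choose $k>0$ with $k\e\in P_i^z$ for all $i$. Give every agent outside the support of $\alpha$ the weight $\eta=t/(nk+1)$ and the bundle $k\e$. Consumption rises by at most $\eta nk\e$, and the charge by at most $\eta c(z)\le\eta\e$. The saving $t\e$ covers both. Thus a vector with support $N$ blocks.
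\end{proof}

\subsection{Non-dominated allocations}

Let $h$ be a $z$-compensation and $\alpha\in[0,1]^n$. Choose $\rho^\alpha\in R(z)$ with $\alpha\cdot\rho^\alpha=\sigma(\alpha,z)$. In the perturbed economy $\E(h,z,\alpha)$, agent $i$ owns
\[
\alpha_ie_i+(1-\alpha_i)\big(h_i+\rho_i^\alpha c(z)\big).
\]
For a fixed rule and a feasible $h$, this is the economy of Bhowmik (2025). Its total endowment is
\[
\e(h,z,\alpha)=\sum_i\alpha_ie_i+\sum_i(1-\alpha_i)h_i+\big(1-\sigma(\alpha,z)\big)c(z),
\]
whichever maximizer is chosen. We say that $(x,y)$ is {\bf $z$-dominated with margin $t$} in this economy if there are $\xi_i\in P_i^z$, for all $i\in N$, with
\begin{equation}\label{dom}
\sum_i\xi_i+c(z)+t\e\le\e(h,z,\alpha).
\end{equation}
Margin $0$ is ordinary {\bf $z$-domination}. Let $d(h,z)$ be the supremum of the margins attainable as $\alpha$ ranges over $[0,1]^n$.

\begin{theorem}\label{grand}
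Let $(x,y)$ be compensable.
\begin{enumerate}
\item[\rm(a)] For every $z$, the infimum of $d(h,z)$ over all $z$-compensations $h$ equals $g(z)$.
\item[\rm(b)] Suppose that $(x,y)$ is also irreducible and that a feasible $z$-compensation $h^z$ is given for each $z$. Then $(x,y)$ is an $R$-cost share equilibrium if and only if it is not $z$-dominated in $\E(h^z,z,\alpha)$ for any $z$ and $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $h$ be a $z$-compensation, let \eqref{save} hold, and let $\eta>0$. The bundles
\[
\alpha_i\xi_i+(1-\alpha_i)h_i+\frac{\eta}{n}\e
\]
belong to $P_i^z$ and satisfy \eqref{dom} with margin $t-\eta$. Hence $d(h,z)\ge s(z)=g(z)$.

For the reverse inequality, take the minimizing pair $(\pi,\rho)$ of Theorem \ref{dual}. Each $m_i$ is finite by compensability, and $\pi$ is infinite outside $L$. So we can choose $h_i\in P_i^z\cap L$ with $\pi(h_i)\le m_i+\eta$. Applying $\pi$ to \eqref{dom} gives
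\[
t\le\sum_i\alpha_i(w_i-m_i)+\sum_i(1-\alpha_i)\big(\pi(h_i)-m_i\big)\le g(z)+n\eta .
\]

(b) At an equilibrium, $h_i^z+t\e\in P_i^z$ for $t>0$ gives $\pi_z(h_i^z)\ge w_i$. Feasibility turns these inequalities into equalities. Hence, for all $\alpha$ and all $\xi_i\in P_i^z$,
\[
\pi_z\big(\e(h^z,z,\alpha)\big)-\pi_z(c(z))\le\sum_iw_i<\sum_i\pi_z(\xi_i).
\]
This rules out $z$-domination. Conversely, if there is no $z$-domination, then $d(h^z,z)\le0$ for all $z$. By (a) all gaps vanish, and Theorem \ref{dec} applies.
\end{proof}

We can now collect the characterizations in one statement.

\begin{theorem}\label{main}
Let $\E$ be an economy with any sharing rule $R$, and let $(x,y)$ be feasible, compensable and irreducible. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $(x,y)$ is an $R$-cost share equilibrium.
\item[\rm(ii)] $(x,y)$ is in the Aubin core.
\item[\rm(iii)] $(x,y)$ is Aubin non-dominated.
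\item[\rm(iv)] $(x,y)$ is an $R$-Edgeworth equilibrium.
\item[\rm(v)] For every $z$ and $\varepsilon>0$, there is a $z$-compensation $h$ such that $(x,y)$ is not $z$-dominated with margin $\varepsilon$ in any $\E(h,z,\alpha)$, $\alpha\in[0,1]^n$.
\end{enumerate}
If a feasible $z$-compensation $h^z$ is given for every $z$, then {\rm(v)} may be replaced by the same statement with $h=h^z$ and $\varepsilon=0$.

The prices in {\rm(i)} are continuous if $\e$ is interior to $\B_+$. In general, $\pi_z$ can be chosen lower semicontinuous at every $z$ that is affordable or has a feasible compensation, and continuous at every such $z$ at which $(x,y)$ is proper.
\end{theorem}

\begin{proof}
Theorem \ref{fuzzy} gives the equivalence of (i)--(iv). Any number below an attainable margin is also attainable. So (v) says that $\inf_hd(h,z)\le0$ for every $z$, which is equivalent to (i) by Theorems \ref{grand}(a) and \ref{dec}. The remaining assertions follow from Theorems \ref{grand}(b) and \ref{dec}, and from the continuity of all prices when $\e$ is interior.
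\end{proof}

\begin{remark}
Theorem \ref{main} contains Theorem 4.7 of Bhowmik (2025), where the rule is fixed.\footnote{That paper asks that $\e-c(z)$ be interior to $\B_+$. When the cone has no interior, its proofs use this condition inside $L$, where it is Definition \ref{econ}(b). In its quasi-interior case, the proofs take $\e$ to be quasi-interior. We read its hypotheses in this way.} Integrability supplies feasible compensations. The second essentiality condition there, $u_i(\xi,y)\ge u_i(0,z)$, gives $0\notin P_i^z$. With strong monotonicity, Proposition \ref{suff}(c) then yields irreducibility. The properness conditions there hold at Pareto optima, hence on the Aubin core. They give properness in our sense, with $V_i$ the interior of the convex extension of $P_i^z$; in the quasi-interior case $V_i$ meets $L_+$ by density. So the prices can be chosen continuous.

That theorem also assumes $e_i-\rho_i^zc(z)\gg0$. When these vectors are interior, its first essentiality condition gives compensability, and Proposition \ref{suff}(a) gives irreducibility. Integrability can then simply be deleted from the equivalence of (i)--(iv), with prices still continuous.
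\end{remark}

\subsection{Free and Linear Cost Shares}

In this subsection no shares are given in advance. Prices are those of Section 2, so they are continuous when $\e$ is interior.

\begin{corollary}\label{foley}
Let $(x,y)$ be feasible, compensable, and irreducible for the free rule. The following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $(x,y)$ is a cost share equilibrium for some shares $\rho^z\in\Delta$, $z\in\Y$.
\item[\rm(ii)] There are no $z$, nonzero $\alpha\in[0,1]^n$ and $\xi_i\in P_i^z$ with $\sum_i\alpha_i\xi_i+c(z)\le\sum_i\alpha_ie_i$.
\item[\rm(iii)] For every $r$, the $r$-fold repetition of $(x,y)$ is in the Foley core of $\E_r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $R$ to be free. Since $\sigma(\alpha,z)\le1$ on $[0,1]^n$, Theorem \ref{fuzzy} shows that (i) implies (ii). Averaging within types, with $\alpha=l/r$, shows that (ii) implies (iii). If (i) fails, then $g(z)>1/(r+1)$ for some $z$ and $r$, by Theorem \ref{dec}. The coalition of Theorem \ref{size}(a) is charged $(\max_il_i)c(z)=rc(z)$. So it blocks in Foley's sense, and (iii) fails.
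\end{proof}

An equilibrium is {\bf linear} if one vector $\rho\in\Delta$ serves for all projects. This requirement links different projects, and so must the corresponding veto. A {\bf proposal} is a triple $(\alpha,z,\beta)$, with $0\ne\alpha\in[0,1]^n$ and $\beta\ge0$, such that
\[
\sum_i\alpha_i\xi_i+\beta c(z)\le\sum_i\alpha_ie_i\quad\text{for some }\xi_i\in P_i^z .
\]
Proposals $(\alpha^k,z_k,\beta_k)$, $k=1,\dots,m$, with $m\ge1$, form a {\bf joint objection} if $\sum_k\alpha_i^k\le\sum_k\beta_k$ for every $i$. That is, the cost fractions offered add up to at least the total participation of any one agent.

\begin{theorem}\label{linear}
Under the hypotheses of Corollary \ref{foley}, $(x,y)$ is a linear cost share equilibrium if and only if there is no joint objection. It is enough to consider $m\le n$, and this bound cannot be lowered.
\end{theorem}

\begin{proof}
Let $\rho$ support a linear equilibrium. Applying $\pi_z$ to a proposal gives $\beta\pi_z(c(z))<(\alpha\cdot\rho)\pi_z(c(z))$, so $\beta<\alpha\cdot\rho$. Any nonempty finite family of proposals therefore satisfies
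\[
\sum_k\beta_k<\sum_i\rho_i\sum_k\alpha_i^k\le\max_i\sum_k\alpha_i^k,
\]
and is not a joint objection.

Conversely, suppose that no $\rho\in\Delta$ supports $(x,y)$. Given $\rho$, apply Theorems \ref{dual} and \ref{dec} to the rule $R(z)\equiv\{\rho\}$. Some $\alpha\ne0$ saves $t>0$ at some $z$. Since $c(z)\le\e$, the triple $(\alpha,z,\alpha\cdot\rho+t)$ is a proposal. Hence the compact convex sets
\[
\{\rho'\in\Delta:\alpha\cdot\rho'\ge\beta\},
\]
indexed by all proposals, have empty intersection.

As $\Delta$ has dimension $n-1$, Helly's theorem gives $m\le n$ of these sets with empty intersection. Thus $\max_{\rho\in\Delta}\min_k(\alpha^k\cdot\rho-\beta_k)<0$. By the minimax theorem, there are convex weights $\lambda_k$ such that $\sum_k\lambda_k(\alpha^k\cdot\rho-\beta_k)<0$ for all $\rho\in\Delta$. Evaluating at the vertices of $\Delta$ shows that the proposals $(\lambda_k\alpha^k,z_k,\lambda_k\beta_k)$ with $\lambda_k>0$ form a joint objection. Example \ref{exlin} shows that $n$ proposals may be needed.
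\end{proof}

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{suff}.}
Suppose that $v\in\B_+$ has a positive multiple $\zeta_j=k_jv$ in each $P_j^z$. Then
\[
\sum_j\zeta_j+c(z)+\delta_z\e\le\e+\Big(\sum_jk_j\Big)v .
\]
In case (b), this is \eqref{irr} with $v=\xi$.

In case (a), take $v=e_i-\rho_ic(z)$, and choose $k$ with $k\e\in P_j^z$ for all $j$. If $v$ dominates a positive multiple of $\e$, the required multiples exist by monotonicity. If $v$ is quasi-interior, then $(mv)\wedge(k\e)\to k\e$ in norm as $m\to\infty$. Continuity and monotonicity give $mv\in P_j^z$ for large $m$.

In case (c), let $h$ be the feasible compensation. We have $\xi\ne0$, so $h_j+\xi/n\in P_j^z$ for all $j$. By continuity, there is $\lambda\in(0,1)$ such that $\zeta_j=\lambda(h_j+\xi/n)\in P_j^z$ for all $j$. Then \eqref{irr} holds with $a=\lambda$, $b=0$ and $t=(1-\lambda)\delta_z$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{reg}.}
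Let $Q=\{q\in\B_+^*:q\le\pi\text{ on }L_+\}$. If $q,q'\in\B^*$ are both at most $\pi$ on $L_+$, then so is $q\vee q'$, by \eqref{rk} and because $L$ is an ideal. In particular, $q^+\in Q$ for every such $q$, and $Q$ is directed upward. Hence $\bar\pi(\xi)=\sup_{q\in Q}q(\xi)$ is additive, positively homogeneous and lower semicontinuous on $\B_+$, and $\bar\pi\le\pi$ on $L_+$.

Fix $i$. By compensability, $m_i=m_i(\pi,z)$ is finite. Let $U$ be a nonempty open convex set with $U\cap\B_+\subseteq P_i^z$. In $\B\times\mathbb R$, the open convex set $D=U\times(-\infty,m_i)$ is disjoint from the convex cone
\[
C=\{(b,t):b\in L_+,\ t\ge\pi(b)\}.
\]
By separation, there are $q\in\B^*$ and $\lambda\in\mathbb R$ such that $q(b)\le\lambda t$ on $C$ and $q(b)>\lambda t$ on $D$. Since $(0,1)\in C$, we have $\lambda\ge0$. There are two cases.
\begin{itemize}
\item If $\lambda>0$, normalize $\lambda=1$. Then $q\le\pi$ on $L_+$ and $q\ge m_i$ on $\operatorname{cl}U$. So $q^+\in Q$, and $q^+\ge m_i$ on $(\operatorname{cl}U)\cap\B_+$.
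\item If $\lambda=0$, then $q\le0$ on $L_+$ and $q>0$ on $U$, so $U\cap L_+=\emptyset$. Every positive multiple of $q^+$ belongs to $Q$, so $\bar\pi=\infty$ on $U\cap\B_+$.
\end{itemize}
Every point of $P_i^z$ lies in such a set $U$. Hence $\bar\pi\ge m_i$ on $P_i^z$.

Under properness, take $U=V_i$. The second case is excluded, so some $q_i\in Q$ satisfies $q_i\ge m_i$ on all of $P_i^z$. Then $q_1\vee\dots\vee q_n\in Q$ can serve as $\bar\pi$. \qed

\medskip
In all the examples below, $c(y)=0$ and the allocation considered is $x_i=e_i$ with the project $y$. It is compensable in each case. Superscripts denote coordinates of bundles and prices.

\begin{example}[Irreducibility cannot be dropped]\label{exirr}
Let $\B=\mathbb R^2$, $\Y=\{y,z\}$, $c=0$, $e_1=(0,1)$ and $e_2=(1,0)$. Let $u_i(\xi,y)=\xi^1+\xi^2$, and
\[
u_1(\xi,z)=\sqrt{\xi^1}+\xi^2,\qquad u_2(\xi,z)=\frac12\Big(\xi^1+\frac{\xi^2}{1+\xi^2}\Big).
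\]
No $\alpha$ blocks with $y$. At $z$, agent 2 needs more than one unit of good 1, so a blocking vector must have $\alpha_2=0$. Agent 1 cannot improve alone. Thus the allocation is in the Aubin core.

Let $p$ be an equilibrium price at $z$. Since $(0,2)\in P_1^z$, the price of good 2 is positive. But then, for small $\tau>0$, the bundle $(\tau,1-\sqrt\tau/2)\in P_1^z$ costs less than $e_1$. So there is no equilibrium price.
\end{example}

\begin{example}[Properness cannot be dropped for continuity]
This example is of a standard kind; see Mas-Colell and Zame (1991). Take one agent, one project, $\B=\ell_1$, $\e=(16^{-k})_{k\ge1}$ and $u(\xi)=\sum_k2^{-k}\sqrt{\xi^k}$. The allocation is in the Aubin core and satisfies Proposition \ref{suff}(a). By Theorem \ref{main}, it has a lower semicontinuous equilibrium price. The first-order conditions make the price of good $k$ a fixed positive multiple of $2^k$. So no equilibrium price is continuous.
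\end{example}

\begin{example}[Properness alone does not give regular prices]
Let $\B=\ell_1$, $\Y=\{y,z\}$, $q(\xi)=\sum_{k\ge1}\xi^k$, and
\[
e_1^k=\Big(\frac12+2^{-k}\Big)2^{-k},\qquad e_2^k=\Big(\frac12-2^{-k}\Big)2^{-k}.
\]
Let $c(z)=\frac34\e$, with fixed shares $(1,0)$. Let $u_i(\cdot,y)=q$, $u_1(\cdot,z)=20q$ and $u_2(\cdot,z)=\frac23q$. Then $P_1^z$ and $P_2^z$ are given by $q>\frac1{24}$ and $q>\frac14$. The allocation is proper at both projects, and it is irreducible by Proposition \ref{suff}(b).

The net endowments at $z$ are $\omega_1=e_1-\frac34\e$ and $\omega_2=e_2$. They satisfy $q(\omega_1)=\frac1{12}$, $q(\omega_2)=\frac16$ and $2\omega_1+\omega_2=(4^{-k})_k$. No $\alpha$ blocks with $y$. If $\alpha$ blocks with $z$, then $\alpha_1\omega_1+\alpha_2\omega_2\ge0$, and the coordinates with large $k$ give $\alpha_1\le2\alpha_2$. Applying $q$ to the blocking inequality gives $\alpha_1>2\alpha_2$. Hence nothing blocks, and the allocation is an equilibrium.

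Suppose that an equilibrium price $\pi_z$ is lower semicontinuous. Truncating bundles shows that $\pi_z(\xi)=\sum_kp^k\xi^k$ with $0\le p^k<\infty$. Put $\theta=\inf_kp^k$. Equilibrium requires $\pi_z(\omega_1)\le\theta/24$ and $\pi_z(\omega_2)\le\theta/4$. Hence $\sum_kp^k4^{-k}\le\theta/3$, which forces $p^k=\theta>0$ for all $k$. Then $\pi_z(\omega_1)=\theta/12$, a contradiction.
\end{example}

\begin{example}[The constant $1/(r+1)$]\label{exsharp}
Let $n=r+1$, $\B=\mathbb R^n$, $\Y=\{y,z\}$ and $c=0$. Let $e_i$ be the $i$th unit vector. For $\eta>0$, put $b_i=\eta\e+e_{i+1}$, where $e_{n+1}=0$. Let
\[
u_i(\xi,y)=\sum_k\xi^k,\qquad u_i(\xi,z)=\min_k\xi^k/b_i^k .
\]
No coalition of $\E_r$ blocks with $y$. If a coalition with $l_i$ copies of $i$ blocks with $z$, the constraint on good $k$ gives $l_k>l_{k-1}$, where $l_0=0$. Then $l_n\ge r+1$, which is impossible. So the repeated allocation is in both cores of $\E_r$.

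However, the weights $\alpha_i=i/n$ with the bundles $b_i+\eta\e$ save $1/n-2n\eta$. This tends to $1/(r+1)$ as $\eta\to0$, which proves sharpness in Theorem \ref{size}(a). Giving every copy of $i$ the weight $\alpha_i$ saves the same amount in $\E_r$. So the best constant in Theorem \ref{size}(b) lies between $1/(r+1)$ and $1/r$; we do not determine it.
\end{example}

\begin{example}[Linear shares]\label{exlin}
Let $n\ge2$, $\B=\mathbb R$, $e_i=1$, $\Y=\{y,z_1,\dots,z_n\}$ and $c(z_k)=1$. Choose $\theta$ with $1/n<\theta<1/(n-1)$. Let $u_i(\xi,z_i)=\xi/(1-\theta)$, and let $u_i(\xi,z)=\xi$ for $z\ne z_i$. Proposition \ref{suff}(b) applies.

Shares $\rho$ support the allocation at $z_k$ exactly when $\rho_k\ge\theta$. So the allocation is a cost share equilibrium, but not a linear one. Any $n-1$ of the projects $z_k$, together with $y$, admit common supporting shares. By the first paragraph of the proof of Theorem \ref{linear}, every joint objection therefore has at least $n$ proposals.
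\end{example}

\end{document}
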